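\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title{Catalecticant singular values govern the cost\\ of estimating a high-order differential operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized estimators of high-order derivatives can be made stable in the step size, but their variance may still grow quickly with the dimension $d$.
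We determine how much of this growth is forced by the operator.
Fix a real homogeneous constant-coefficient operator of order $p$, and let $s_r$ be the largest of the $r$th singular values of its catalecticant matrices.
We consider $N$ exact evaluations of a bounded analytic function whose $p$th derivative has Frobenius norm at most one.
Every adaptive randomized algorithm has worst-case root-mean-square error at least $s_{4N}/(60\sqrt N)$.
Conversely, for fixed $p$, a nonadaptive linear estimator attains the error $s_r/\sqrt N$, up to a polylogarithmic factor in $d$, once $N$ exceeds a polynomial in $r$ and $\log d$.
Its construction decomposes an arbitrary tensor into tree networks modeled on Gomory--Hu cut trees.
The same singular values determine the number of evaluations needed for any accuracy up to the power $p-1$, with constants independent of $d$.
For $\Delta^k$ and $1\le j\le k$, the optimal error has order $d^{(k-j)/2}/\sqrt N$ when $d^{j-1}\ll N\ll d^j$.
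\end{abstract}

\section{Introduction}\label{sec_intro}

Training a physics-informed neural network~\cite{Raissi} requires a differential operator to be applied to the network at many points.
An operator of order $p$ in $d$ variables may involve on the order of $d^p$ partial derivatives, so in high dimensions it is often replaced by a random estimate.
Available estimators use Gaussian smoothing~\cite{He}, Hutchinson probes~\cite{Hutchinson,HTE}, or random Taylor jets~\cite{STDE}.

Fang, Wang, Zeng, and Zhou~\cite{RSSE} recently introduced the rotationally symmetric Stein estimator (RSSE).
By averaging over a circle of complex steps, it keeps the variance bounded as the step size vanishes, for derivatives of any order.
The limiting variance, however, depends on the operator and on $d$.
For $\Delta^k$ it can be of order $d^{2k}$ or more on functions whose derivative tensor has norm one.
This raises the question of the smallest error that any method can achieve for a given operator with $N$ evaluations.

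Earlier work addresses two special cases.
For the Laplacian, the question is one of trace estimation, where lower bounds are known~\cite{WWZ,Hutchpp} and deflation of large eigenvalues is a standard way to reduce variance~\cite{GSO,Hutchpp}; see~\cite{MeyerAvron} for tensor-product probes.
For exact evaluation, the number of directional derivatives required is the Waring rank of the symbol~\cite{Pratt}.
Fang and Zeng~\cite{FangZeng} use this fact for a single mixed derivative and name general operators as the next step.
The ranks of the catalecticant matrices, which are the matrix reshapings of the coefficient tensor, are classical lower bounds for Waring rank~\cite{IK}.
We know of no two-sided bound at positive error for an arbitrary given operator of order $p\ge3$.

We obtain such bounds from the singular values of the catalecticants.
Let $s_r$ be the largest of their $r$th singular values.
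Let $e_N$ be the least worst-case root-mean-square error attainable from $N$ exact evaluations, over bounded analytic functions whose $p$th derivative has Frobenius norm at most one.
For every real homogeneous constant-coefficient operator of order $p\ge2$, we prove the following, with $C$ depending only on $p$:
\begin{itemize}
\item \textbf{Lower bound.} We have $e_N\ge s_{4N}/(60\sqrt N)$, even if the algorithm is biased, adaptive, nonlinear, and uses complex points.
\item \textbf{Attainable variance.} We have $e_N\le (C\log 2d)^{C}s_r/\sqrt N$ whenever $N\ge(Cr\log 2d)^C$.
Thus the large singular values of all catalecticants can be deflated at the same time, at polynomial cost.
\item \textbf{Dimension-free characterization.} Put $\rho(\varepsilon):=\min_{r\ge1}(r+s_r^2/\varepsilon^2)$.
The number of evaluations needed for error $\varepsilon$ lies between $\rho(\varepsilon)/C$ and $C\rho(\varepsilon)^{p-1}$.
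\item \textbf{Polyharmonic operators.} For $\Delta^k$, we determine $e_N$ up to constants, except when $N$ is within a constant factor of one of $1,d,\dots,d^k$.
\end{itemize}
The upper and lower bounds involve different indices $r$, and some gap of this kind is unavoidable (Remark~\ref{rem_gap}).
We count only evaluations.
The estimators also require singular value decompositions, which are performed once per operator.

The main difficulty is that deflating one catalecticant changes the others.
We resolve it by splitting the coefficient tensor along its largest singular values, in the way that a Gomory--Hu tree~\cite{GomoryHu} splits a graph along minimum cuts.
The uncrossing step is borrowed from network design~\cite{Jain}.
A different decomposition of tensors into factors with small flattening norms was given by De and Servedio~\cite{DeServedio}, and unbiased sampling on the edges of a tensor network appears in~\cite{Ferris}.

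Section~\ref{sec_prelim} sets up the problem.
Section~\ref{sec_method} constructs the decompositions and the tree estimator.
Section~\ref{sec_thm} proves the main theorem, and Section~\ref{sec_examples} applies it to specific operators.
Section~\ref{sec_concl} lists what remains open.

\section{Preliminaries}\label{sec_prelim}

This section fixes the notation, reduces derivative estimation to a tensor problem, and records two elementary tools.

\subsection{Notation}

The order $p\ge2$ is fixed, and $[p]:=\{1,\dots,p\}$.
The constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $p$ and may change from line to line.

A tensor with a finite set $V$ of \emph{legs} is an element $T$ of $\bigotimes_{i\in V}H_i$, where the $H_i$ are real Euclidean spaces.
Its Frobenius norm is $|T|$, and its rank is the least number of product tensors with sum $T$.
For $\emptyset\ne J\subsetneq V$, the \emph{flattening} $T_J$ is the matrix with rows indexed by the legs in $J$ and columns by those in $J^c$.
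Its singular values are $s_1(T,J)\ge s_2(T,J)\ge\cdots$, continued by zeros, and $\|T\|_J:=s_1(T,J)$.

Two sets $J,K\subset V$ have four \emph{corners}, which form two \emph{opposite} pairs: $J\cap K$ and $J^c\cap K^c$, and $J\cap K^c$ and $J^c\cap K$.
The sets \emph{cross} if all four corners are nonempty.
The set $J$ \emph{splits} a set $b$ if both $b\cap J$ and $b\cap J^c$ are nonempty.

\subsection{Derivative estimation}\label{sec_model}

We wish to estimate
\begin{equation}\label{eq_operator}
\cA u(x):=\sum_{i_1,\dots,i_p=1}^d A_{i_1\dots i_p}\,\partial_{i_1}\cdots\partial_{i_p}u(x)=\ip{A}{D^pu(x)}
\end{equation}
at a point $x\in\R^d$, where $A\in(\R^d)^{\otimes p}$ is symmetric.
The flattenings of $A$ are its catalecticant matrices, and we set
\[
s_r:=\max_{\emptyset\ne J\subsetneq[p]}s_r(A,J),\qquad r\ge1 .
\]

\begin{assumption}\label{assu}
The function $u$ is analytic on $\{z\in\C^d:|z-x|<1\}$ and real at real points.
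It satisfies $|u|\le1$ on this ball and $|D^pu(x)|\le1$.
\end{assumption}

An algorithm evaluates $u$ at no more than $N$ points of the ball and returns a number $\widehat{\cA}u$.
The points and the output may depend measurably on random choices and on earlier values.
Define
\[
e_N:=\inf_{\text{algorithms}}\ \sup_u\ \bigl(\E|\widehat{\cA}u-\cA u(x)|^2\bigr)^{1/2},
\]
where $u$ ranges over the functions in Assumption~\ref{assu}.

For any $T\in(\R^d)^{\otimes p}$, define
\[
\eta_N(T):=\inf_B\ \sup_{|X|\le1}\bigl(\E\ip{B-T}{X}^2\bigr)^{1/2},
\]
where $B$ ranges over finitely valued random tensors of rank at most $N$ with $\E B=T$.
This quantity is homogeneous in $T$.
Adding estimators and averaging independent copies give
\begin{equation}\label{eq_rules}
\eta_{N+N'}(T+T')\le\eta_N(T)+\eta_{N'}(T'),\qquad \eta_{kN}(T)\le\eta_N(T)/\sqrt k .
\end{equation}

To convert $B$ into an algorithm, use the polarization identity
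\[
\ip{D^pu(x)}{v_1\otimes\dots\otimes v_p}=\frac1{2^pp!}\sum_{\epsilon\in\{\pm1\}^p}\epsilon_1\cdots\epsilon_p\,\Bigl\langle D^pu(x),\Bigl(\sum_i\epsilon_iv_i\Bigr)^{\otimes p}\Bigr\rangle
\]
and the circle average of~\cite{LynessMoler,RSSE}.
With $\sigma_j:=\sigma e^{2\pi\mathrm ij/(p+1)}$, the latter reads
\[
\frac1{p+1}\sum_{j=0}^{p}\sigma_j^{-p}u(x+\sigma_jv)=\frac1{p!}\ip{D^pu(x)}{v^{\otimes p}}+\mathcal O(\sigma^{p+1}).
\]
For fixed $v$, the remainder is uniform in $u$ by Cauchy's estimate.
Only finitely many $v$ occur, so letting $\sigma\to0$ yields
\begin{equation}\label{eq_reduction}
e_{(p+1)2^pN}\le\eta_N(T)\quad\text{for every $T$ whose symmetrization is $A$.}
\end{equation}
These algorithms are linear and nonadaptive.

\subsection{Random signs and truncated flattenings}

A \emph{sign vector} $z$ has independent uniform entries in $\{\pm1\}$.
The matrix $\Xi=zz^\top-I$ has mean zero and satisfies $\E\ip{\Xi}{M}^2\le2|M|^2$ for every matrix $M$.
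The covariance of a tensor product of independent centered factors is the tensor product of their covariances.
Hence, for independent sign vectors,
\begin{equation}\label{eq_signs}
\E\ip{\Xi_1\otimes\dots\otimes\Xi_k}{M}^2\le2^k|M|^2 .
\end{equation}
We also use Hadamard probing~\cite{BKS}.
Let $D\ge n$ be a power of two.
Take $n$ rows of a $D\times D$ Hadamard matrix and multiply them by independent random signs.
We call the resulting columns $z^{(1)},\dots,z^{(D)}\in\R^n$ a \emph{sign frame}.
Each of them is a sign vector, and
\begin{equation}\label{eq_frame}
\sum_{a=1}^D\bigl(z^{(a)}z^{(a)\top}-I\bigr)=0 .
\end{equation}

The next lemma describes how truncating one flattening affects another.

\begin{lemma}\label{lem_cross}
Let $Y=\sum_{a=1}^r\lambda_aU_a\otimes V_a$ be the sum of $r$ terms of a singular value decomposition of $T_J$, with all $\lambda_a\ge\lambda>0$.
\begin{enumerate}
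\item[(a)] Each of $Y$ and $T-Y$ is the image of $T$ under an orthogonal projection on the legs $J$, and also under one on the legs $J^c$.
If $K$ does not cross $J$, then $s_k(Y,K)$ and $s_k(T-Y,K)$ are at most $s_k(T,K)$ for all $k$.
\item[(b)] If $K$ crosses $J$ and $Q,Q'$ are opposite corners, then
\[
\|Y\|_K\le\|T\|_Q\,\min\bigl\{\sqrt r,\ \|T\|_{Q'}/\lambda\bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), project onto the span of the $U_a$ or of the $V_a$, or onto its orthogonal complement.
If $K$ does not cross $J$, then $J$ or $J^c$ lies on one side of $K$, so the corresponding projection multiplies $T_K$ from one side.

For (b), after taking complements we may assume $Q=J\cap K$ and $Q'=J^c\cap K^c$.
View $U_a$ and $V_a$ as matrices whose row legs are those in $K$.
Then $Y_K=\sum_a(\lambda_aU_a\otimes I)(I\otimes V_a)$ is a block row times a block column, so
\[
\|Y\|_K\le\Bigl\|\sum_a\lambda_a^2U_aU_a^\top\Bigr\|^{1/2}\Bigl\|\sum_aV_a^\top V_a\Bigr\|^{1/2},
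\]
where $\|\cdot\|$ is the operator norm.
By orthonormality, the first sum is $Y_QY_Q^\top$.
The second has trace $r$ and is bounded above by $\lambda^{-2}\sum_a\lambda_a^2V_a^\top V_a=\lambda^{-2}Y_{Q'}Y_{Q'}^\top$.
Neither $Q$ nor $Q'$ crosses $J$, so (a) completes the proof.
\end{proof}

\section{Method}\label{sec_method}

We first split a tensor into boundedly many pieces with a block structure.
We then introduce tree networks that admit estimators of small variance.
Finally, we decompose a tensor with a block structure into such networks.

\subsection{Block decomposition}

\begin{lemma}\label{lem_block}
Let $r\ge1$ and $\tau:=s_r$.
Then $A$ is a sum of at most $C$ tensors $T$, each with $|T|\le|A|$ and with a partition of $[p]$ into blocks such that
\begin{enumerate}
\item[(a)] $\rank T_b\le r$ for every block $b$ not containing $p$;
\item[(b)] $\|T\|_J\lesssim a(J):=\tau r^{(|J|-1)/2}$ for every $J\subset[p-1]$ that splits a block.
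\end{enumerate}
\end{lemma}

\begin{proof}
All sets $J$ and $S$ in this proof are nonempty subsets of $[p-1]$.
Let $b_1,\dots,b_l\subset[p-1]$ be disjoint, and let $W$ be the rest of $[p-1]$.
Say that $T$ has \emph{type} $(b_1,\dots,b_l)$ if
\begin{itemize}
\item $\rank T_{b_i}\le r$ for all $i$;
\item $\|T\|_J\lesssim a(J)$ whenever $J$ splits some $b_i$;
\item $s_r(T,J)\lesssim a(J)$ whenever $J\subset W$.
\end{itemize}
The tensor $A$ has the empty type.

Given $T$ of type $(b_1,\dots,b_l)$, process the sets $S\subset W$ in order of increasing size.
At $S$, subtract from the current $T$ the sum $Y$ of the leading $r-1$ singular terms of $T_S$.
We claim that $T$ keeps its type, that $\|T\|_{S'}\lesssim a(S')$ for all processed $S'$, and that $Y$ has type $(b_1,\dots,b_l,S)$.

If $J$ does not cross $S$, Lemma~\ref{lem_cross}(a) passes every bound at $J$ from $T$ to both $Y$ and $T-Y$.
This includes the rank bounds, since each $b_i$ is disjoint from $S$.
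If $J$ crosses $S$, then $J\cap S$ has already been processed and is smaller than $J$.
Lemma~\ref{lem_cross}(b) gives
\[
\|Y\|_J\le\sqrt r\,\|T\|_{J\cap S}\lesssim\sqrt r\,a(J\cap S)\le a(J).
\]
Thus all earlier bounds hold for $Y$ and $T-Y$ with larger constants.
In addition, $\|T-Y\|_S=s_r(T,S)\lesssim a(S)$.
A set $J$ that splits $S$ is either a processed subset of $S$ or crosses $S$, because $p\notin J\cup S$.
In both cases $\|Y\|_J\lesssim a(J)$.
This proves the claim.

Give the final remainder $T$ the blocks $b_1,\dots,b_l,W\cup\{p\}$.
It remains to check (b) when $J$ is the union of a nonempty $J_0\subset W$ and some of the $b_i$.
We know that $\|T\|_{J_0}\lesssim a(J_0)$.
Expand $T$ in an orthonormal basis of the column space of $T_{b_i}$.
Moving $b_i$ from the columns to the rows then turns a block row of at most $r$ matrices into a block column, which increases the norm by at most $\sqrt r$.
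This gives (b).

Apply the same procedure to each $Y$.
The recursion has depth at most $p-1$ and at most $2^p$ branches at each step, so all constants depend only on $p$.
Every piece arises from $A$ by orthogonal projections.
\end{proof}

\subsection{Tree estimator}

Take a tree with vertex set $[p]$.
Give each edge $e$ a Euclidean space $H_e$ and a weight $\theta_e\ge\tau>0$.
Give each vertex $v$ a tensor $T^v\in\R^d\otimes\bigotimes_{e\ni v}H_e$.
The \emph{value} of this network is the tensor in $(\R^d)^{\otimes p}$ obtained by contracting along all edges and dividing by $\prod_e\theta_e$.
We call the network \emph{$(\tau,D)$-admissible} if $\dim H_e\le D$ whenever $\theta_e>\tau$, and
\begin{equation}\label{eq_local}
\|T^v\|_F\le\min_{e\in F}\theta_e\quad\text{for every $v$ and every nonempty set $F$ of edges at $v$.}
\end{equation}

\begin{lemma}\label{lem_tree}
If $T$ is the value of a $(\tau,D)$-admissible network, then $\eta_N(T)\lesssim\tau/\sqrt N$ for all $N\ge(2D)^{p-1}$.
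\end{lemma}

\begin{proof}
Round $D$ up to a power of two, and let $E_*:=\{e:\theta_e>\tau\}$.
Draw an independent sign frame of size $D$ for each $e\in E_*$.
For each $a\in[D]^{E_*}$, let $z_{e,a}$ be vector number $a_e$ of that frame if $e\in E_*$, and a fresh independent sign vector otherwise.
Insert the matrix $z_{e,a}z_{e,a}^\top=I+\Xi_{e,a}$ on every edge $e$.
Each vertex tensor is then contracted to a vector, so the resulting value $B_a$ has rank at most one.
Let $B$ be the average of the $n:=D^{|E_*|}$ tensors $B_a$.

Expanding the inserted matrices gives
\begin{equation}\label{eq_anova}
\ip{B-T}{X}=\sum_{E\ne\emptyset}\frac1n\sum_a\Bigl\langle\bigotimes_{e\in E}\Xi_{e,a},\,\Psi_E^\top X\Bigr\rangle .
\end{equation}
Here $\Psi_E:\bigotimes_{e\in E}(H_e\otimes H_e)\to(\R^d)^{\otimes p}$ is the linear map defined by the network with the edges in $E$ cut open.
The terms with $E\subset E_*$ vanish by~\eqref{eq_frame}.
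Any other $E$ contains an edge $e_0$ of weight $\tau$.
The fresh factors $\Xi_{e_0,a}$ make the summands centered and uncorrelated for distinct $a$.
By~\eqref{eq_signs}, the term indexed by $E$ has variance at most $2^{|E|}\|\Psi_E\|^2|X|^2/n$.

To bound $\|\Psi_E\|$, let $e(v)$ be the edge at $v$ that leads toward $e_0$, with $e(v)=e_0$ at the two ends of $e_0$.
Regard $T^v$ as an operator whose inputs are $e(v)$ and all edges of $E$ at $v$, and whose outputs are its other legs.
Its norm is at most $\theta_{e(v)}$ by~\eqref{eq_local}.
An edge outside $E$ is an output at its end nearer to $e_0$ and an input at its other end.
Hence $(\prod_e\theta_e)\Psi_E$ is the composition of these operators, tensored with identities, in order of distance from $e_0$.
The list of the $e(v)$ contains $e_0$ twice and every other edge once.
Therefore
\[
\|\Psi_E\|\le\frac{\prod_v\theta_{e(v)}}{\prod_e\theta_e}=\theta_{e_0}=\tau .
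\]
Thus $\E B=T$ and $\eta_n(T)\lesssim\tau/\sqrt n$.
The result follows from~\eqref{eq_rules}.
\end{proof}

\subsection{Tree decomposition}

A \emph{pair weight} $t$ assigns a number in $(0,\infty]$ to each unordered pair of distinct legs.
Let $t(J)$ be the smallest weight of a pair split by $J$.
The next lemma lowers the bounds on selected flattenings while nearly preserving all the others.

\begin{lemma}\label{lem_peel}
Let $T$ have $n\le p$ legs and satisfy $\|T\|_J\le t(J)$ for all $J$.
Let $\cP$ be a set of pairs on which $t=2^L\tau$, where $\tau>0$ and $L\ge1$ is an integer.
Let $t_\theta$ equal $\theta$ on $\cP$ and $t$ elsewhere, and put
\[
\Lambda:=(2^{p+4}L)^{1/2},\qquad \Gamma:=2\Lambda^{p^2}.
\]
One can successively subtract at most $2^pL$ tensors from $T$ so that the remainder $T^0$ satisfies $\|T^0\|_J\le\Gamma t_\tau(J)$ for all $J$.
Whenever $Y$ is subtracted from the current tensor $Z$, there are $\theta\in\{2\tau,4\tau,\dots,2^L\tau\}$ and $J$ such that
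\begin{enumerate}
\item[(a)] $J$ splits a pair in $\cP$, and $t_\theta(J)>\tau$;
\item[(b)] $Y$ is a sum of singular terms of $Z_J$ with singular values above $\theta$;
\item[(c)] $\|Z\|_K\le\Gamma t_\theta(K)$ for all $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any pair weight $t$ and crossing sets $J,K$, some opposite corners satisfy
\[
t(Q)\,t(Q')\le t(J)\,t(K).
\]
To see this, assume $t(J)\le t(K)$ and choose a pair attaining $t(J)$.
If its elements lie in opposite corners, take those corners.
Otherwise they lie in the two corners on one side of $K$, and both of these corners have weight at most $t(J)$.
A pair attaining $t(K)$ has one element in a corner $Q'$ on the other side of $K$, and we take $Q$ opposite to $Q'$.

We make this inequality strict by setting $w_\theta(J):=t_\theta(J)\Lambda^{c(J)}$, where $c(J):=|J|(n-|J|)$.
The number $c(J)+c(K)-c(Q)-c(Q')$ is twice the product of the sizes of the other two corners.
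Hence any crossing $J,K$ have opposite corners with
\begin{equation}\label{eq_strict}
w_\theta(Q)\,w_\theta(Q')\le\Lambda^{-2}w_\theta(J)\,w_\theta(K).
\end{equation}

We run $L$ stages, with $\theta=2^{L-i}\tau$ at stage $i=0,\dots,L-1$.
At the start of stage $i$ we shall have $\|Z\|_K\le(1+i/L)w_\theta(K)$ for all $K$.
During the stage, visit each $J$ with $t_{\theta/2}(J)<t_\theta(J)$ once, and subtract the singular terms of $Z_J$ with singular values above $w_\theta(J)/2$.
Such a $J$ splits a pair in $\cP$ and has $t_\theta(J)>\theta/2$.
Since $\Lambda\ge4$, properties (a) and (b) follow.

A subtraction at $J$ does not increase $\|Z\|_K$ unless $K$ crosses $J$.
In that case, as long as all norms are at most $2w_\theta$, Lemma~\ref{lem_cross}(b) and~\eqref{eq_strict} bound the increase by
\[
\frac{4w_\theta(Q)w_\theta(Q')}{w_\theta(J)/2}\le8\Lambda^{-2}w_\theta(K)=\frac{w_\theta(K)}{2^{p+1}L}.
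\]
The increases during one stage therefore total at most $w_\theta(K)/(2L)\le w_{\theta/2}(K)/L$.
In particular, all norms do stay below $2w_\theta$, which gives (c).
A visited set $K$ has norm at most $w_\theta(K)/2\le w_{\theta/2}(K)$ just after its visit, and an unvisited set has $w_{\theta/2}(K)=w_\theta(K)$.
So the stage ends with $\|Z\|_K\le(1+(i+1)/L)w_{\theta/2}(K)$ for all $K$, as required.
\end{proof}

\begin{proposition}\label{prop_tree}
Let $T\in(\R^d)^{\otimes p}$, let $\pi$ be a partition of $[p]$, let $\tau>0$, and let $R,L\ge1$ be integers.
Suppose that $|T|\le2^L\tau$ and that $\|T\|_J\le\tau$ whenever $J$ splits a block of $\pi$.
Suppose also that each block $b$ has an orthogonal projection $\Pi_b$ on its legs with
\begin{equation}\label{eq_near}
\rank\Pi_b\le R,\qquad |(I-\Pi_b)T|\le R\tau .
\end{equation}
Then $\eta_N(T)\le(2L)^C\tau/\sqrt N$ for all $N\ge(2RL)^C$.
\end{proposition}

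\begin{proof}
We write $T$ as a linear combination of values of admissible networks.
The intermediate tensors have at most $p$ legs, of two kinds.
The \emph{original} legs form a nonempty union of blocks of $\pi$.
Each other leg is an edge $e$ with a weight $\theta_e>\tau$.
Define a pair weight by
\[
t:=\begin{cases}
\tau&\text{on two original legs in the same block,}\\
2^L\tau&\text{on two original legs in different blocks,}\\
\theta_e&\text{on an edge $e$ and an original leg,}\\
\infty&\text{on two edges.}
\end{cases}
\]
Call such a tensor a \emph{node} if its flattening norms are bounded by $t$ and it satisfies~\eqref{eq_near} for each of its blocks.
The given $T$ is a node.
Apply Lemma~\ref{lem_peel} to a node, taking for $\cP$ the pairs of original legs in different blocks.

\emph{The remainder.}
Choose an original leg $v$ of $T^0$, and use $T^0/\Gamma$ as the vertex tensor at $v$.
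Replace each other original leg by an edge of weight $\tau$ leading to a leaf with vertex tensor $\tau I$.
This does not change the value.
The bound $\|T^0\|_J\le\Gamma t_\tau(J)$ gives~\eqref{eq_local} at $v$, and~\eqref{eq_local} is immediate at the leaves.

\emph{The subtracted tensors.}
Let $Y,Z,J,\theta$ be as in Lemma~\ref{lem_peel}.
By (a), the set $J$ splits no block and has original legs on both sides.
Write $Y_J=U\Sigma V^\top$, introduce a new edge $f$ of weight $\theta$ indexed by the retained singular terms, and put
\[
Z^1:=U\Sigma=Z_JV,\qquad Z^2:=\theta V=Z_J^\top U(\theta\Sigma^{-1}).
\]
These tensors have legs $J\cup\{f\}$ and $J^c\cup\{f\}$.
Their contraction along $f$, divided by $\theta$, is $Y$.

We check that $Z^1/\Gamma$ and $Z^2/\Gamma$ are nodes.
By (b), each $Z^i$ is obtained from $Z$ by applying a map of norm at most one to the legs on the other side.
Hence $\|Z^1\|_K\le\|Z\|_K\le\Gamma t_\theta(K)$ for all nonempty $K\subset J$, and these sets account for all flattenings of $Z^1$ up to transposition.
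This gives the required bounds for pairs inside $J$.
If $K$ splits a pair consisting of $f$ and an original leg, then $K$ contains that leg and misses the original legs in $J^c$, so $t_\theta(K)\le\theta$.
The same reasoning applies to $Z^2$.
For~\eqref{eq_near}, fix a block $b$.
By Lemma~\ref{lem_cross}(a), each subtraction can be realized by a projection on legs outside $b$.
These projections, and the map producing the new tensor that contains $b$, commute with $\Pi_b$ and have norm at most one.
So~\eqref{eq_near} persists for every $Z$ and for the new nodes.

\emph{The dimension of the new edge.}
Let $D\ge R$ bound the dimensions of the existing edges of $Z$.
Applying all the $\Pi_b$ to $Z$ changes it by at most $pR\tau$ in Frobenius norm and produces a tensor whose flattenings have rank at most $D^p$.
By the Eckart--Young theorem, $Z_J$ has at most $D^p+p^2R^2$ singular values above $\tau$.
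This bounds $\dim H_f$.

Now repeat the construction on the two new nodes.
Each has fewer original legs, so at most $p-1$ splittings occur in any one term.
We obtain $T$ as a linear combination of at most $(2L)^C$ values of $(\tau,(2R)^C)$-admissible networks, with coefficients at most $\Gamma^{C}\le(2L)^C$.
Divide the rank budget equally among them, and apply Lemma~\ref{lem_tree} and~\eqref{eq_rules}.
\end{proof}

\section{Theoretical properties}\label{sec_thm}

We can now bound the optimal error $e_N$ of Section~\ref{sec_model} from both sides.

\begin{theorem}\label{thm_main}
For each $p\ge2$ there is a constant $C$ such that the following holds in every dimension $d$, for every operator~\eqref{eq_operator} and every integer $r\ge1$.
Over the functions in Assumption~\ref{assu},
\begin{align}
e_N&\ge\frac{s_{4N}}{60\sqrt N}&&\text{for all }N\ge1,\label{eq_lower}\\
e_N&\le C\,r^{(p-2)/2}\,\frac{s_r}{\sqrt N}&&\text{for all }N\ge Cr^{p-1},\label{eq_upper1}\\
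e_N&\le(2\ell)^C\,\frac{s_r}{\sqrt N}&&\text{for all }N\ge(2r\ell)^C,\label{eq_upper2}
\end{align}
where $\ell:=\log(2+\min\{d,|A|/s_r\})$, and the minimum is read as $d$ if $s_r=0$.
The upper bounds remain valid when the infimum in $e_N$ is restricted to nonadaptive linear algorithms.
\end{theorem}

\begin{proof}
We prove the three inequalities in turn.

\subsubsection*{(i) The lower bound}

We use a Gaussian prior, as is standard in information-based complexity~\cite{TWW}.
Let
\[
\mathcal B_N:=\Bigl\{\operatorname{Re}\sum_{i=1}^Nz_i^{\otimes p}:z_i\in\C^d\Bigr\}.
\]
Suppose that $X$ is a centered real Gaussian tensor with $\E|X|^2\le\kappa^2$, and that $\E\ip{A-B}{X}^2\ge\delta^2$ for all $B\in\mathcal B_N$.
We claim that
\begin{equation}\label{eq_prior}
e_N\ge\delta/(12\kappa).
\end{equation}
Run an algorithm on the polynomial $u(x+z):=\ip{X}{z^{\otimes p}}/(4\kappa\,p!)$, extending its rules arbitrarily to inputs outside Assumption~\ref{assu}.
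We have $\cA u(x)=\ip AX/(4\kappa)$.
The assumption holds when $|X|\le4\kappa$, an event of probability at least $15/16$.

An evaluation at $x+z$ reveals the inner products of $X$ with $\operatorname{Re}z^{\otimes p}$ and $\operatorname{Im}z^{\otimes p}$.
Fix the random choices of the algorithm and condition on the answers one at a time.
Each point is determined by the earlier answers, so the conditional law of $X$ is the same Gaussian law as if the realized points had been fixed in advance.
The real span of the observed tensors lies in $\mathcal B_N$.
Hence the conditional variance of $\ip AX$ is at least $\delta^2$.
The error is therefore at least $\delta/(8\kappa)$ with probability at least $\mathbb P(|\mathcal N(0,1)|\ge1/2)>0.6$.
With probability at least $1/2$, this happens while Assumption~\ref{assu} holds.
Thus $e_N^2\ge\delta^2/(128\kappa^2)$, which proves~\eqref{eq_prior}.

Put $n:=2N$.
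Assume $s_{2n}>0$, and choose $J$ with $s_{2n}(A,J)=s_{2n}$.
Let $U,\Sigma,V$ contain the leading $2n$ singular vectors and values of $A_J$.
Define $X$ by
\[
X_J:=U\Sigma^{-1}(\gamma I+\sqrt n\,G)V^\top ,
\]
where $\gamma$ and the entries of the $2n\times2n$ matrix $G$ are independent standard Gaussians.
Then
\[
\E|X|^2\le2n(1+2n^2)/s_{2n}^2\le6n^3/s_{2n}^2=:\kappa^2 .
\]
For $B\in\mathcal B_N$ we have $\rank B_J\le n$.
So the matrix $M:=\Sigma^{-1}U^\top(A-B)_JV$ is the identity minus a matrix of rank at most $n$.
There is thus an orthogonal projection $P$ of rank $n$ with $MP=P$, and
\[
n=\Tr M-\Tr[M(I-P)]\le|\Tr M|+\sqrt n\,|M| .
\]
It follows that
\[
\E\ip{A-B}{X}^2=(\Tr M)^2+n|M|^2\ge n^2/2=:\delta^2 .
\]
Since $12\sqrt{24}<60$, inequality~\eqref{eq_prior} gives~\eqref{eq_lower}.

\subsubsection*{(ii) The upper bound without logarithms}

Put $\tau:=s_r$, and let $T$ be a piece from Lemma~\ref{lem_block}, with $l+1$ blocks.
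Select one leg in each block, choosing $p$ in the block that contains it.
On every unselected leg $i$, apply an independent matrix $P_i:=r^{-1}\sum_{k=1}^rz_{ik}z_{ik}^\top$ made from independent sign vectors.
The resulting tensor $B$ has mean $T$.

By Lemma~\ref{lem_block}(a), $T$ is a sum of at most $r^l$ products of tensors on the blocks.
After the $P_i$ are applied, a tensor on the block $b$ has rank at most $r^{|b|-1}$.
Hence $B$ has rank at most $r^l\,r^{p-l-1}=r^{p-1}$.
Moreover,
\[
\ip{B-T}{X}=\sum_J\Bigl\langle\bigotimes_{i\in J}(P_i-I),\,X_JT_J^\top\Bigr\rangle,
\]
where $J$ runs over the nonempty sets of unselected legs.
Each such $J$ splits a block.
The covariance of $P_i-I$ has norm at most $2/r$.
As in~\eqref{eq_signs}, the term indexed by $J$ has variance at most
\[
(2/r)^{|J|}\,\|T\|_J^2\,|X|^2\lesssim\tau^2|X|^2/r .
\]
Thus $\eta_{r^{p-1}}(T)\lesssim\tau/\sqrt r$.
Now~\eqref{eq_rules} and~\eqref{eq_reduction} give~\eqref{eq_upper1}.

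\subsubsection*{(iii) Removing the power of $r$}

By (ii), we may assume $\tau=s_r>0$.
Then $r\le\min\{d^p,|A|^2/\tau^2\}$, so $\log 2r\lesssim\ell$.
Collect the pieces in Lemma~\ref{lem_block} that have the same partition, and write $A=\sum_\pi A^\pi$.
There is an integer $2\le R\le(2r)^C$ such that
\begin{equation}\label{eq_lossy}
\|A^\pi\|_J\le R\tau\quad\text{whenever $J$ splits a block of $\pi$,}
\end{equation}
and each block $b\in\pi$ has an orthogonal projection $\Pi_b^\pi$ of rank at most $R$ on its legs that fixes $A^\pi$.
For the block containing $p$, this follows from the rank bounds on the other blocks.

We first show that the factor $R$ in~\eqref{eq_lossy} affects only a few singular values.
Call a tensor \emph{small} if its Frobenius norm is at most $(2r)^C\tau$.
Call $T$ \emph{tame at $J$} if $s_k(T,J)\lesssim\tau$ for some $k\le(2r)^C$.
The tensor $A$ and all small tensors are tame at every $J$.
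Sums of boundedly many tame tensors are tame, by Weyl's inequality.
We prove that every $A^\pi$ is tame at every $J$, by induction from finer to coarser partitions.

If $J$ splits no block of $\pi$, then $\rank A^\pi_J\le R^p$, and there is nothing more to prove.

Suppose that $J$ splits two different blocks $b$ and $b'$.
Let $Y$ consist of the singular terms of $A^\pi_b$ with singular values above $R^2\tau$.
Then $A^\pi-Y$ is small, because $\rank A_b^\pi\le R$.
The set $J$ crosses $b$, and the opposite corners $b\setminus J$ and $J\setminus b$ split $b$ and $b'$, respectively.
Lemma~\ref{lem_cross}(b) and~\eqref{eq_lossy} give $\|Y\|_J\le(R\tau)^2/(R^2\tau)=\tau$.
So $A^\pi$ is tame at $J$.

Finally, suppose that $J$ splits exactly one block $b$.
Let $\Pi$ be the product of the $\Pi^\pi_{b'}$ over $b'\ne b$.
Then
\[
A^\pi=\Pi A-\sum_{\pi'\ne\pi}\Pi A^{\pi'} .
\]
Every factor of $\Pi$ acts on one side of $J$, so $\Pi$ does not increase singular values at $J$.
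Hence $\Pi A$ is tame at $J$, and by induction so is $\Pi A^{\pi'}$ when $\pi'$ strictly refines $\pi$.
If $\pi'$ does not refine $\pi$, one of its blocks meets two blocks of $\pi$.
That block is therefore split by some $b'\in\pi$ with $b'\ne b$.
By~\eqref{eq_lossy},
\[
|\Pi A^{\pi'}|\le\sqrt R\,\|A^{\pi'}\|_{b'}\le R^{3/2}\tau,
\]
so this term is small.
This completes the induction.

Next we remove the exceptional singular values from all flattenings at once.
Fix $\pi$.
If all its blocks are singletons, then $A^\pi$ has rank at most $Cr^{p-1}$ and is used exactly.
Otherwise, for a sufficiently large constant $C$, put $\tau_1:=C\tau$ and
\[
\omega(Z):=\max_J\Bigl(\sum_k\bigl(s_k(Z,J)-\tau_1\bigr)_+^2\Bigr)^{1/2},
\]
where $J$ runs over the sets that split a block of $\pi$.
The expression for $J$ is the Frobenius distance from $Z$ to $\{\|\cdot\|_J\le\tau_1\}$, so $\omega$ is $1$-Lipschitz.
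Tameness and~\eqref{eq_lossy} give $\omega(A^\pi)\le(2r)^C\tau$.

Apply Lemma~\ref{lem_peel} to $A^\pi$ with $\tau_1$ in place of $\tau$ and with $L=\lceil\log_2R\rceil$.
Take for $\cP$ the pairs inside blocks, and let $t=\infty$ on all other pairs.
Each subtracted tensor $Y$ consists of singular terms above $2\tau_1$ at a set that splits a block.
Hence $|Y|\le2\omega(Z)$ and $\omega(Z-Y)\le3\omega(Z)$.
There are at most $2^pL\lesssim\log 2r$ subtractions, so their sum $T'$ is small.
We obtain
\[
A^\pi=T^0+T',\qquad \|T^0\|_J\le\Gamma\tau_1\quad\text{whenever $J$ splits a block of $\pi$,}
\]
with $\Gamma\le(2\ell)^C$.
Also $|(I-\Pi_b^\pi)T^0|\le|T'|\le(2r)^C\tau$ for every block $b$.

Some singleton splits a block of $\pi$, so~\eqref{eq_lossy} and Lemma~\ref{lem_block} give
\[
|T^0|\le|A^\pi|\le\min\{\sqrt d\,R\tau,\ C|A|\}\le2^{C\ell}\tau .
\]
Proposition~\ref{prop_tree} therefore applies to $T^0$ at level $\Gamma\tau_1$, with parameters $R\le(2r)^C$ and $L\lesssim\ell$.
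It also applies to $T'$ at level $\tau$, with singleton blocks and zero projections.
Summing over $\pi$ by~\eqref{eq_rules} and using~\eqref{eq_reduction} proves~\eqref{eq_upper2}.
\end{proof}

\begin{corollary}\label{cor_cost}
For $\varepsilon>0$, let $N(\varepsilon):=\min\{N\ge1:e_N\le\varepsilon\}$ and $\rho(\varepsilon):=\min_{r\ge1}(r+s_r^2/\varepsilon^2)$.
Then
\[
\rho(\varepsilon)\lesssim N(\varepsilon)\lesssim\rho(\varepsilon)^{p-1},\qquad
N(\varepsilon)\le(C\log 2d)^C\min_{r\ge1}\Bigl(r^C+\frac{s_r^2}{\varepsilon^2}\Bigr).
\]
In particular, consider operators of a fixed order and tolerances that depend on $d$.
Then $N(\varepsilon)$ is bounded, polylogarithmic in $d$, or $d^{o(1)}$ if and only if the same is true of $\rho(\varepsilon)$.
\end{corollary}

\begin{proof}
For $N=N(\varepsilon)$, inequality~\eqref{eq_lower} gives $\rho(\varepsilon)\le4N+s_{4N}^2/\varepsilon^2\le3604N$.
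By~\eqref{eq_upper1}, we have $N(\varepsilon)\lesssim r^{p-2}(r+s_r^2/\varepsilon^2)$ for every $r$, and a minimizer in $\rho$ satisfies $r\le\rho(\varepsilon)$.
The last bound follows from~\eqref{eq_upper2}.
\end{proof}

\begin{remark}[Automatic differentiation]
Step (i) uses only the ranks of the flattenings of the observed tensors.
A full gradient at $x+z$ reveals the real parts of the symmetrizations of $z^{\otimes(p-1)}\otimes w$, and each of these has flattening rank at most four.
A Taylor jet of order $q$ along a real curve $x+\zeta(t)$ reveals the first $q+1$ coefficients of $\zeta(t)^{\otimes p}$.
Their flattenings at $J$ have columns in the span of the first $q+1$ coefficients of $\zeta(t)^{\otimes|J|}$.
Hence~\eqref{eq_lower} also holds for gradients and for jets of fixed order, such as those in~\cite{STDE}, with other constants in place of $4$ and $60$.
\end{remark}

\begin{remark}[The gap between the indices]\label{rem_gap}
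For $p=2$, Corollary~\ref{cor_cost} gives $N(\varepsilon)\asymp\rho(\varepsilon)$.
For $p=3$, the exponent $p-1$ cannot be lowered.
Indeed, $s_{d+1}=0$, so $\rho(\varepsilon)\le d+1$.
The closure of the semialgebraic set $\mathcal B_N$ has dimension at most $2Nd$, so it misses a generic symmetric $A$ when $2Nd<\binom{d+2}{3}$.
Applying~\eqref{eq_prior} with a standard Gaussian tensor gives $N(\varepsilon)\gtrsim d^2$ for such $A$ and all sufficiently small $\varepsilon$.
\end{remark}

\section{Examples}\label{sec_examples}

We first treat powers of the Laplacian, where~\eqref{eq_lower} is sharp well beyond the range of the general upper bounds.
We then give two direct applications of Theorem~\ref{thm_main}.

\subsection{Polyharmonic operators}

\begin{theorem}\label{thm_poly}
Let $\cA=\Delta^k$ and $p=2k$.
For $1\le j\le k$,
\[
e_N\asymp\frac{d^{(k-j)/2}}{\sqrt N}\qquad\text{whenever}\qquad Cd^{j-1}\le N\le\frac14\binom dj .
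\]
Moreover, $e_N=0$ for $N\ge Cd^k$.
\end{theorem}

\begin{proof}
The tensor $A$ is the symmetrization of $I^{\otimes k}$.
In a flattening with $j$ row legs, consider the rows indexed by $i_1<\dots<i_j$.
Such a row is supported on the columns in which exactly $i_1,\dots,i_j$ occur an odd number of times, so these rows are orthogonal.
Each has entries at least $1/p!$ in the $d^{k-j}$ columns $(i_1,\dots,i_j,a_1,a_1,\dots,a_{k-j},a_{k-j})$.
Thus $s_r\gtrsim d^{(k-j)/2}$ for $r\le\binom dj$, and~\eqref{eq_lower} gives the lower bound.

For the upper bound we use a randomized orthogonal array~\cite{Owen}.
Let $1\le j\le k+1$, and let $D$ be a power of two with $\max\{d,k\}<D\le2\max\{d,k\}$.
Choose distinct points $y_1,\dots,y_k$ in the field $\mathbb F_D$.
For each $l\in[k]$, independently draw a sign frame $(z_l^{(a)})_{a\in\mathbb F_D}$ in $\R^d$ and a uniform permutation $g_l$ of $\mathbb F_D$.
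Put $\Xi_l^{(a)}:=z_l^{(a)}z_l^{(a)\top}-I$ and
\[
B:=\frac1n\sum_\varphi\ \bigotimes_{l=1}^k\Bigl(I+\Xi_l^{(g_l(\varphi(y_l)))}\Bigr),
\]
where $\varphi$ runs over the $n:=D^{j-1}$ polynomials over $\mathbb F_D$ of degree less than $j-1$.
The tensor $B$ has rank at most $n$ and mean $I^{\otimes k}$.

Expand $\ip{B-I^{\otimes k}}X$ over the nonempty sets $E\subset[k]$, as in~\eqref{eq_anova}.
The term indexed by $E$ is the average of
\[
f_E(a):=\Bigl\langle\bigotimes_{l\in E}\Xi_l^{(a_l)},\,X^E\Bigr\rangle
\]
over the permuted points $(g_l(\varphi(y_l)))_{l\in E}$.
Here $X^E$ is $X$ with the index pairs outside $E$ traced out, so $|X^E|^2\le d^{k-|E|}|X|^2$.
By~\eqref{eq_frame}, $f_E$ sums to zero in each variable.
If $|E|\le j-1$, the points cover $\mathbb F_D^E$ uniformly, and the term vanishes.

If $|E|\ge j$, the $n$ points are distinct.
Condition on the frames, and let $v$ be the mean of $f_E^2$ on $\mathbb F_D^E$.
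The zero-sum property gives
\[
\E\bigl[f_E(g(a))f_E(g(a'))\bigr]=v\prod_{l\in E}\chi(a_l,a'_l),
\]
where the matrix $\chi$ equals $1$ on the diagonal and $-1/(D-1)$ elsewhere.
Since $\|\chi\|\le2$, the term has conditional second moment at most $2^kv/n$.
By~\eqref{eq_signs}, $\E v\le2^kd^{k-j}|X|^2$.
Hence $\eta_n(I^{\otimes k})\lesssim d^{(k-j)/2}/\sqrt n$ for $j\le k$, while $B=I^{\otimes k}$ for $j=k+1$.
Equations~\eqref{eq_rules} and~\eqref{eq_reduction} finish the proof.
\end{proof}

\begin{remark}[Comparison with the RSSE]
As the step size vanishes, one sample of the RSSE for $\Delta^k$ tends to $H(\xi)\ip{D^pu(x)}{\xi^{\otimes p}}/p!$.
Here $\xi\sim\mathcal N(0,I_d)$, and $H$ is the Hermite polynomial of the operator, with $\E H^2=p!|A|^2$.
For $D^pu(x)=A/|A|$, this sample equals $H(\xi)|\xi|^{2k}/(p!|A|)$.
Gaussian hypercontractivity and the Paley--Zygmund inequality show that $|H|\gtrsim|A|$ with probability bounded below.
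Also $|\xi|^2\ge d/2$ with probability tending to one.
The squared mean is $|A|^2\le d^k$, so the variance is $\gtrsim d^{2k}$ for large $d$.
By Theorem~\ref{thm_poly}, the optimal value of $Ne_N^2$ has order $d^{k-1}$ for $C\le N\le d/4$.
It falls by a further factor $d$ in each later range.
\end{remark}

\subsection{Diagonal and block operators}

For $\cA=\sum_i\partial_i^p$, we have $s_r=1$ for $r\le d$.
Inequalities~\eqref{eq_lower} and~\eqref{eq_upper1} give $e_N\asymp N^{-1/2}$ for $C\le N\le d/4$.

Next divide the variables into $m$ groups of size $n=d/m\ge2$, and let $\cA=\sum_{a=1}^m\Delta_a^2$, where $\Delta_a$ is the Laplacian in group $a$.
The middle catalecticant has $m$ singular values equal to $(n+2)/3$, and its others are at most $2/3$.
The first catalecticant has $d$ singular values equal to $((n+2)/3)^{1/2}$.
Taking $r=m+1$ in~\eqref{eq_upper2} gives
\[
\frac nN\lesssim e_N^2\le(C\log d)^C\,\frac nN\qquad\text{for }(Cm\log d)^C\le N\le d/4 .
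\]
Here~\eqref{eq_upper1} alone would leave a gap of order $m^2$.

\section{Conclusion}\label{sec_concl}

For homogeneous constant-coefficient operators of a fixed order, under a Frobenius bound on the derivative tensor, the catalecticant singular values govern the cost of randomized evaluation.
They determine the number of exact evaluations up to a fixed power, uniformly in the dimension.
They also determine the optimal error up to logarithmic factors whenever $s_r\asymp s_{4N}$ for some $r$ with $(Cr\log2d)^C\le N$.
Two questions remain open here: whether the exponent of $r$ in the range of~\eqref{eq_upper2} can be reduced to $p-1$, and whether its logarithmic factor is necessary.

\end{document}
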